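\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Let}{\coloneqq}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
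\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rk}{\mathrm{R}_\kappa}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Short Proof of Mean-Square Boundedness for Networked Predictive Control with Drift Constraints on the Applied Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained stability proof for the sparse stochastic predictive controller of Mishra, Chatterjee and Quevedo. The plant is linear, Lyapunov stable and stabilizable, the inputs are bounded, and the packet dropouts are i.i.d.\ Bernoulli. The noise is i.i.d.\ and symmetric, with finite variance and a finite third moment on the marginally stable modes. Mean-square boundedness, for every positive input bound and success probability, follows from one convexity inequality and the expansion of a cube. These replace the Pemantle--Rosenthal theorem, on which the earlier proof rests. The third moment is shown to be necessary. For the sequential transmission protocol the controller is exactly the original one. For the repetitive protocol a counterexample shows that the original statement is false, and we prove it with the stability constraint placed on the applied input instead of the commanded input.
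\end{abstract}

\section{Introduction}

A controller that reaches its actuator through a lossy network has to cope with missing packets, limited actuation and noise that may be unbounded. If the plant has modes on the unit circle, a bounded input can pull a large state back only by a bounded amount per step. No geometric contraction is available, and a uniform bound on the variance of the state needs a separate argument.

Mishra, Chatterjee and Quevedo \cite{MCQ} proposed a sparse predictive controller for this setting, together with a sequential and a repetitive transmission protocol. Their main theorem \cite[\S8]{MCQ}, stated once for each protocol, has two parts. First, the finite horizon problem with added stability constraints is a feasible convex quadratic program. Second, the receding horizon closed loop is mean-square bounded. The second part is deduced from \cite{MCQ-TAC}, where the noise has a finite fourth moment. That article, like \cite{Ramponi,CRHL} before it, relies on a theorem of Pemantle and Rosenthal \cite{PR}: a nonnegative process with constant negative drift above a threshold is bounded in $L^2$ if its increments have bounded conditional moments of some order above three.

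Most of the work therefore lies in \cite{PR}. The proof there splits a trajectory at its last visit below the threshold. It then estimates each excursion using Burkholder's inequality, a hitting time bound and a case analysis on the first large jump. A shorter version of that argument (\cite[\S2]{PR}, \cite[Proposition 2.5]{GC}) needs moments of order above six to bound the variance. The later results \cite{GC,KP} cover state-dependent jumps and continuous time; for constant drift they also need more than three moments.

Here we use a feature of the plant that these general theorems ignore: the increments of the state norm are dominated by i.i.d.\ variables. This allows a comparison with a single reflected random walk. The third moment of that walk increases with time, and this bounds its second moment at once. The ingredients are classical. The walk is Lindley's recursion \cite{Lindley}, its moment condition is due to Kiefer and Wolfowitz \cite{KW}, and bounding one moment by balancing the next is familiar from Kingman \cite{Kingman}. Convex comparison of such recursions is treated by Stoyan \cite{Stoyan}, and inequality \eqref{e:sym} below is a pointwise form of the usual symmetrization inequality. Dominated increments appear in Hajek's drift analysis \cite{Hajek}, with exponential moments, and the norm of the subsampled state is used in \cite{Ramponi}. We combine these ideas and prove everything that is needed from them.

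The contributions are the following.
\begin{itemize}[leftmargin=*]
\item Both parts of the theorem receive a complete proof without stopping times, excursions or martingale inequalities (Theorems \ref{t:qp} and \ref{t:main}). The stability part is subject to the two amendments below.
\item No moment hypothesis is stated in \cite{MCQ}. We assume finite variance and, on the marginally stable modes, a third moment instead of the fourth moment of \cite{MCQ-TAC}. Without that third moment no bounded causal controller achieves mean-square boundedness (Proposition \ref{p:third}).
\item For the repetitive protocol, the stability claim is false with the constraint printed in \cite{MCQ} (Proposition \ref{p:counter}). We prove it after inserting a diagonal matrix that accounts for the actuator buffer, with the same range of design parameters. For the sequential protocol the constraint is unchanged.
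\end{itemize}

The model and the controller are recalled in \S\ref{s:plant} and \S\ref{s:policy}. The quadratic program is given in \S\ref{s:qp} and the stability theorem in \S\ref{s:stability}. The two amendments are justified in \S\ref{s:limits}, and \S\ref{s:epilogue} concludes. All proofs are collected in Appendix \ref{s:proofs}.

We write $s_{n:k}$ for the column that stacks $s_n,\dots,s_{n+k-1}$. For a vector $V$, $V^{(i)}$ is its $i$th entry and $(V)_{1:k}$ consists of its first $k$ entries. For a matrix $M$, $M^{(i,:)}$ is its $i$th row, $M^+$ its pseudoinverse and $\sigma_1(M)$ its largest singular value. The norm $\norm{\cdot}$ is Euclidean, $\ones$ is a vector of ones, $s_+\Let\max\{s,0\}$, and $\sgn$ acts entrywise.

\section{Plant and Network Model}\label{s:plant}

The plant of \cite{MCQ} is
\begin{equation}\label{e:system}
x_{t+1}=Ax_t+Bu^a_t+w_t,\qquad x_0=\bar x\in\R^d,
\end{equation}
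with the following standing hypotheses.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The applied input $u^a_t$ lies in $\UU\Let\{u\in\R^m\mid\norm{u}_\infty\le U_{\max}\}$, where $U_{\max}>0$.
\item The variables $\nu_t\in\{0,1\}$ are i.i.d.\ with mean $p\in(0,1]$. The packet sent at time $t$ arrives if and only if $\nu_t=1$.
\item The noise $(w_t)$ is i.i.d., symmetric about the origin and independent of $(\nu_t)$. We assume $\EE\norm{w_0}^2<\infty$, which makes the cost below finite.
\item The controller observes the states and the acknowledgements, so it knows the past values of $w_t$ and $\nu_t$.
\end{enumerate}
The state is \emph{mean-square bounded} if $\sup_t\EE\norm{x_t}^2<\infty$.

\section{Control Policies and Transmission Protocols}\label{s:policy}

Fix a horizon $N$ and a recalculation interval $N_r\le N$. At each time $t=0,N_r,2N_r,\dots$ the controller selects parameters $(\eta,\Theta,\Lambda)$ of the policy
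\begin{equation}\label{e:policy}
u_{t:N}=\eta+\Theta e+\Lambda\nu_{t:N-1},
\end{equation}
and uses it for $N_r$ steps. Here $e$ stacks the saturated disturbances $\mathfrak e_{i+1}(w_{t+i})$, $0\le i\le N-2$. The maps $\mathfrak e_i:\R^d\to\R^d$ are measurable and odd, with entries bounded by $\varphi_{\max}>0$, so $\EE[e]=0$. The gains $\Theta$ and $\Lambda$ are strictly lower block triangular, so $u_{t+\ell}$ involves only disturbances and dropouts before time $t+\ell$.

The input applied over the horizon is modelled as
\begin{equation}\label{e:applied}
u^a_{t:N}=\cG\eta+\cS(\Theta e+\Lambda\nu_{t:N-1}),\qquad
\cS\Let\blkdiag(\nu_tI_m,\dots,\nu_{t+N_r-1}I_m,I_{m(N-N_r)}),
\end{equation}
where $\cG$ depends on the protocol.
\begin{enumerate}[label=(TP\arabic*),leftmargin=*]
\item\label{tp1} \emph{Sequential.} A lost command is replaced by zero, so $\cG=\cS$.
\item\label{tp2} \emph{Repetitive.} The offsets are resent until one packet arrives, and are then buffered for use in later dropouts. The matrix $\cG$ is obtained from $\cS$ by replacing $\nu_{t+\ell}$ with $\max\{\nu_t,\dots,\nu_{t+\ell}\}$.
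\end{enumerate}

Iterating \eqref{e:system} gives $x_{t:N+1}=\cA x_t+\cB u^a_{t:N}+\cD w_{t:N}$ for fixed matrices $\cA,\cB,\cD$. Given weights $Q,Q_f\succeq0$ and $R\succ0$, put $\cQ\Let\blkdiag(Q,\dots,Q,Q_f)$ and $\cR\Let\blkdiag(R,\dots,R)$. The sparsity penalty $\varrho$ is the sum, over the $N$ block rows of $[\,\eta\ \ \Theta\ \ \Lambda\,]$, of the largest absolute entry in the block row. For $\mu\ge0$, the optimal control problem is
\begin{equation}\label{e:ocp}
\begin{aligned}
\minimize_{\eta,\Theta,\Lambda}\quad&\EE\bigl[\ip{x_{t:N+1}}{\cQ x_{t:N+1}}+\ip{u^a_{t:N}}{\cR u^a_{t:N}}\bigm|x_t\bigr]+\mu\varrho(\eta,\Theta,\Lambda)\\
\text{subject to}\quad&\norm{u_{t:N}}_\infty\le U_{\max}\ \text{ for all }\nu_{t:N-1}\in\{0,1\}^{N-1}\text{ and }\norm{e}_\infty\le\varphi_{\max}.
\end{aligned}
\end{equation}
Each block of \eqref{e:applied} equals the corresponding command, the corresponding offset, or zero. Since $\eta$ is the value of \eqref{e:policy} at $e=0$ and $\nu_{t:N-1}=0$, the constraint keeps the applied input in $\UU$.

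\section{Computational Aspects}\label{s:qp}

Let $\Xi$ stack $\eta$ and the free entries of $\Lambda$, column by column. Let $H$ be the matrix, depending only on the dropouts, for which $H\Xi=\cG\eta+\cS\Lambda\nu_{t:N-1}$. With $\alpha\Let\cB^\top\cQ\cB+\cR$, define
\begin{gather*}
\cL\Let\EE[H^\top\alpha H],\qquad \cM\Let2\EE[H]^\top\cB^\top\cQ,\qquad \Sigma_\cS\Let\EE[\cS^\top\alpha\cS],\qquad \mu_\cS\Let\EE[\cS],\\
\Sigma_e\Let\EE[ee^\top],\qquad \Sigma'_e\Let\EE[w_{t:N}e^\top],\qquad \Sigma_w\Let\EE[w_{t:N}w_{t:N}^\top].
\end{gather*}
Written out in blocks, these are the matrices of \cite[\S7]{MCQ}.

\begin{thm}\label{t:qp}
Under the hypotheses of \S\ref{s:plant} and either protocol, problem \eqref{e:ocp} is the minimization of
\begin{equation}\label{e:objective}
\begin{aligned}
&\ip{\Xi}{\cL\Xi}+\ip{\cM\cA x_t}{\Xi}+\ip{\cA x_t}{\cQ\cA x_t}\\
&\quad+\tr(\Theta^\top\Sigma_\cS\Theta\Sigma_e)+2\tr(\Theta^\top\mu_\cS^\top\cB^\top\cQ\cD\Sigma'_e)+\tr(\cD^\top\cQ\cD\Sigma_w)+\mu\varrho(\eta,\Theta,\Lambda)
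\end{aligned}
\end{equation}
over the nonempty compact polytope
\begin{equation}\label{e:bound}
\bigl|\eta^{(i)}+\tfrac12\Lambda^{(i,:)}\ones\bigr|+\tfrac12\norm{\Lambda^{(i,:)}}_1+\varphi_{\max}\norm{\Theta^{(i,:)}}_1\le U_{\max},\qquad i=1,\dots,mN.
\end{equation}
With the usual slack variables for absolute values and maxima, it is a convex quadratic program.
\end{thm}

\section{Stability}\label{s:stability}

\begin{assumption}\label{a:plant}
The pair $(A,B)$ is stabilizable, and $A$ is Lyapunov stable: its eigenvalues lie in the closed unit disc, and those on the circle are semisimple.
\end{assumption}

We work in coordinates in which $A=\blkdiag(A_o,A_s)$, with $A_o\in\R^{d_o\times d_o}$ orthogonal and $A_s$ Schur stable; the real Jordan form provides them. The state, the noise and $B$ split accordingly into $(x^o,x^s)$, $(w^o,w^s)$ and $(B_o,B_s)$. By stabilizability there is a $\kappa\ge1$ for which
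\[
\Rk\Let[\,A_o^{\kappa-1}B_o\ \ \cdots\ \ A_oB_o\ \ B_o\,]
\]
has rank $d_o$. As in \cite{MCQ}, we take $N_r=\kappa\le N$ and fix
\begin{equation}\label{e:parameters}
r,\epsilon>0,\qquad 0<\zeta<\frac{U_{\max}}{\sqrt{d_o}\,\sigma_1(\Rk^+)}.
\end{equation}
We also put $K\Let\max_{u\in\UU}\norm{B_ou}$. If $d_o=0$, everything that concerns $x^o$ is omitted.

\begin{assumption}\label{a:noise}
$\EE\norm{w_0^o}^3<\infty$.
\end{assumption}

Since $\nu_{t+\ell}$ is independent of the variables entering $u_{t+\ell}$, equation \eqref{e:applied} shows that for fixed parameters
\begin{equation}\label{e:mean}
\EE[u^a_{t:\kappa}]=p\bigl(\Gamma(\eta)_{1:\kappa m}+p(\Lambda\ones)_{1:\kappa m}\bigr),\qquad
\Gamma\Let\blkdiag(\gamma_0I_m,\dots,\gamma_{\kappa-1}I_m).
\end{equation}
Here $\gamma_\ell=1$ under \ref{tp1}, and $\gamma_\ell=(1-(1-p)^{\ell+1})/p\ge1$ under \ref{tp2}. Define
\begin{equation}\label{e:delta}
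\delta\Let(A_o^\kappa)^\top\Rk\bigl(\Gamma(\eta)_{1:\kappa m}+p(\Lambda\ones)_{1:\kappa m}\bigr).
\end{equation}
The \emph{stability constraints} at time $t$ are
\begin{equation}\label{e:stab}
\sgn\bigl((x^o_t)^{(j)}\bigr)\,\delta^{(j)}\le-\zeta\qquad\text{for every $j$ with }\abs{(x^o_t)^{(j)}}\ge r+\epsilon.
\end{equation}

\begin{remark}\label{r:gamma}
The constraints of \cite[\S8]{MCQ} are \eqref{e:stab} with the identity in place of $\Gamma$; the factor $\ones$ is implicit there. They coincide with ours under \ref{tp1}, and under \ref{tp2} when $\kappa=1$ or $p=1$. In the remaining cases they constrain the mean command, which need not be proportional to the mean applied input.
\end{remark}

The following lemma takes the place of the Pemantle--Rosenthal theorem.

\begin{lem}\label{l:drift}
Let $(X_n)$ be a nonnegative process adapted to a filtration $(\cF_n)$, and write $\EE_n\Let\EE[\,\cdot\mid\cF_n]$. Let $a,J>0$, and let $Z\ge0$ satisfy $\EE Z^3<\infty$. Suppose that $X_0\le J$ and that, for every $n$,
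\begin{enumerate}[label={\rm(\alph*)},leftmargin=*]
\item $\abs{X_{n+1}-X_n}\le Z_n$, where $Z_n$ is independent of $\cF_n$ and distributed as $Z$;
\item $\EE_nX_{n+1}\le\max\{X_n-a,J\}$.
\end{enumerate}
Then $\sup_n\EE X_n^2<\infty$.
\end{lem}

\begin{thm}\label{t:main}
Consider the system of \S\ref{s:plant} under {\rm\ref{tp1}} or {\rm\ref{tp2}}, with any $U_{\max}>0$ and $p\in(0,1]$. Let Assumption \ref{a:plant} and \eqref{e:parameters} hold, with $N_r=\kappa\le N$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item For every $t=0,\kappa,2\kappa,\dots$ and every $x_t$, problem \eqref{e:ocp} with the constraints \eqref{e:stab} is the convex quadratic program of minimizing \eqref{e:objective} subject to \eqref{e:bound} and \eqref{e:stab}. It is feasible, and its minimum is attained.
\item Let Assumption \ref{a:noise} hold as well. Suppose that at each of these times a feasible point, for example a minimizer, is chosen measurably in the past and used for $\kappa$ steps. Then the state is mean-square bounded for every $\bar x\in\R^d$.
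\end{enumerate}
\end{thm}

\begin{remark}
The minimizer of least norm is a measurable choice. Indeed, add $1/k$ times the squared norm of the parameters to \eqref{e:objective}. The resulting unique minimizer is continuous in $x_t$ on each of the finitely many regions where \eqref{e:stab} does not change, and it converges to the least norm minimizer as $k\to\infty$.
\end{remark}

\section{Need for the Two Amendments}\label{s:limits}

Assumption \ref{a:noise} cannot be weakened, whatever the controller.

\begin{prop}\label{p:third}
Consider the system of \S\ref{s:plant} under Assumption \ref{a:plant}, with any inputs $u_t^a\in\UU$ such that $(x_t,u^a_t)$ is independent of $w_t$. If $M\Let\sup_t\EE\norm{x^o_t}^2$ is finite, then $\EE\norm{w^o_0}^3\le3KM$.
\end{prop}

In particular, finite variance alone, the noise hypothesis of the conjecture in \cite[\S5]{Ramponi}, is not enough. The same loss of one moment is known for queues \cite{KW} and storage processes \cite[\S2.6]{KP}.

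The matrix $\Gamma$ cannot be dropped either, even if exact minimizers are used.

\begin{prop}\label{p:counter}
Take standard Gaussian noise, $A=\diag(1,-1,0)$, $B=(1,1,1)^\top$, $N=\kappa=2$, $p=\frac12$, $U_{\max}=1$, $\zeta=\frac18$, and
\[
\ip{x}{Qx}=(x^{(1)}-3x^{(3)})^2,\qquad \ip{x}{Q_fx}=(x^{(1)}-2x^{(3)})^2.
\]
Let $R,r,\epsilon>0$ and $\mu\ge0$ be arbitrary. Assumptions \ref{a:plant} and \ref{a:noise} and condition \eqref{e:parameters} hold. Under {\rm\ref{tp2}}, with $\Gamma$ replaced by the identity in \eqref{e:delta}, there is an initial state from which no measurable choice of minimizers gives a mean-square bounded closed loop.
\end{prop}

\section{Epilogue}\label{s:epilogue}

The stability proof uses only two properties of the controller: the applied input is bounded, and its mean points inward when the marginally stable part of the state is large. The weights, the sparsity penalty and optimality play no role. Lemma \ref{l:drift} does not recover the whole theorem of \cite{PR}, which assumes no common dominating law for the increments. For i.i.d.\ noise such a law is always available, and using it both shortens the proof and gives the exact moment condition.

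\begin{thebibliography}{99}
\bibitem{MCQ} P.~K. Mishra, D.~Chatterjee and D.~E. Quevedo, ``Sparse and constrained stochastic predictive control for networked systems,'' arXiv:1706.01792, 2017. All references are to the arXiv text.
\bibitem{MCQ-TAC} P.~K. Mishra, D.~Chatterjee and D.~E. Quevedo, ``Stabilizing stochastic predictive control under Bernoulli dropouts,'' \emph{IEEE Trans. Automat. Control}, vol.~63, 2018; arXiv:1603.06234.
\bibitem{Ramponi} F.~Ramponi, D.~Chatterjee, A.~Milias-Argeitis, P.~Hokayem and J.~Lygeros, ``Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input,'' arXiv:0907.1436, 2009.
\bibitem{CRHL} D.~Chatterjee, F.~Ramponi, P.~Hokayem and J.~Lygeros, ``On mean square boundedness of stochastic linear systems with bounded controls,'' \emph{Systems Control Lett.}, vol.~61, pp.~375--380, 2012.
\bibitem{PR} R.~Pemantle and J.~S. Rosenthal, ``Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$,'' \emph{Stochastic Process. Appl.}, vol.~82, pp.~143--155, 1999.
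\bibitem{GC} A.~Ganguly and D.~Chatterjee, ``Moment stability of stochastic processes with applications to control systems,'' arXiv:2206.00200, 2022.
\bibitem{KP} A.~Kulik and I.~Pavlyukevich, ``Moment bounds for dissipative semimartingales with heavy jumps,'' arXiv:2004.12449, 2020.
\bibitem{Lindley} D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289, 1952.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz, ``On the characteristics of the general queueing process, with applications to random walk,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~147--161, 1956.
\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.
\bibitem{Stoyan} D.~Stoyan, \emph{Comparison Methods for Queues and Other Stochastic Models}. Wiley, 1983.
\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, pp.~502--525, 1982.
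\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

The first three proofs establish the main theorem. The last two concern only \S\ref{s:limits}.

\begin{proof}[Proof of Theorem \ref{t:qp}]
For each realization of the noise and the dropouts,
\[
u^a_{t:N}=H\Xi+\cS\Theta e,\qquad x_{t:N+1}=(\cA x_t+\cB H\Xi)+(\cB\cS\Theta e+\cD w_{t:N})
\]
are affine in the parameters. The expected cost is thus an average of convex quadratic functions, and $\varrho$ is convex and piecewise linear. Given $x_t$ and the dropouts, the first summand in each expression is constant and the second has mean zero, so the cross terms vanish. The first summands give the first line of \eqref{e:objective}, and the second summands give the three traces.

Row $i$ of \eqref{e:policy} equals
\[
\bigl(\eta^{(i)}+\tfrac12\Lambda^{(i,:)}\ones\bigr)+\Lambda^{(i,:)}\bigl(\nu_{t:N-1}-\tfrac12\ones\bigr)+\Theta^{(i,:)}e.
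\]
The entries of $\nu_{t:N-1}-\frac12\ones$ range freely over $\{\pm\frac12\}$, and those of $e$ over $[-\varphi_{\max},\varphi_{\max}]$. Hence the largest modulus of the row is the left side of \eqref{e:bound}. These inequalities hold at zero and bound every parameter.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:drift}]
Put $V_n\Let(X_n-J-a)_+$ and $\xi_n\Let X_{n+1}-\EE_nX_{n+1}$. The right side of (b) equals $J+V_n$, so
\[
V_0=0,\qquad V_{n+1}\le(V_n+\xi_n-a)_+,\qquad \EE_n\xi_n=0,\qquad \abs{\xi_n}\le Z_n+\EE Z.
\]
It suffices to bound $\EE V_n^2$. Let $Y\Let\pm2(Z+\EE Z)-a$, with a fair sign independent of $Z$, so that $\EE Y=-a$. For continuous $f:[0,\infty)\to\R$ of at most cubic growth, define
\[
Tf(v)\Let\EE f\bigl((v+Y)_+\bigr).
\]
The operator $T$ is linear, preserves order and fixes constants. It maps the class $\cK$ of convex nondecreasing such functions into itself, because $s\mapsto f(s_+)$ is convex and nondecreasing for $f\in\cK$.

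\emph{Comparison.} If $h:\R\to\R$ is convex with right derivative $h'$, and $\abs{\xi}\le z$, then
\begin{equation}\label{e:sym}
h(v+\xi)\le h'(v)\xi+\tfrac12\bigl(h(v+2z)+h(v-2z)\bigr).
\end{equation}
Indeed, $g(s)\Let h(v+s)-h(v)-h'(v)s$ is convex and nonnegative with $g(0)=0$, so $g(\xi)\le g(z)+g(-z)\le\frac12(g(2z)+g(-2z))$.

For $f\in\cK$, apply \eqref{e:sym} with $h(s)=f((s-a)_+)$, $v=V_n$, $\xi=\xi_n$ and $z=Z_n+\EE Z$. Taking $\EE_n$ gives $\EE_nf(V_{n+1})\le Tf(V_n)$. Since $Tf\in\cK$, this can be iterated:
\begin{equation}\label{e:compare}
\EE f(V_n)\le T^nf(0).
\end{equation}

\emph{The cube.} For $v\ge0$ and real $y$,
\[
(v+y)_+^3\le v^3+3v^2y+3vy^2+\abs{y}^3.
\]
This is clear if $v+y\ge0$; otherwise the right side is $2\abs{y}^3-\abs{v+y}^3\ge0$. Writing $f_k(v)\Let v^k$, we obtain
\[
Tf_3(v)\le v^3-3av^2+3v\,\EE Y^2+\EE\abs{Y}^3\le f_3(v)-af_2(v)+C,
\]
where $C\Let9(\EE Y^2)^2/(8a)+\EE\abs{Y}^3$. As $T^nf_3$ is nondecreasing,
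\[
T^nf_3(0)\le\EE\bigl[(T^nf_3)(Y_+)\bigr]=T^{n+1}f_3(0)\le T^nf_3(0)-aT^nf_2(0)+C.
\]
Thus $T^nf_2(0)\le C/a$, and \eqref{e:compare} gives $\EE V_n^2\le C/a$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) The constraints \eqref{e:stab} are linear in the parameters, so by Theorem \ref{t:qp} only feasibility remains. We rescale the saturated control used in \cite{CRHL,MCQ}: set
\[
(\eta)_{1:\kappa m}=-\zeta\,\Gamma^{-1}\Rk^+A_o^\kappa\sgn(x^o_t),
\]
and set all other parameters to zero. Then $\delta=-\zeta\sgn(x^o_t)$, which gives \eqref{e:stab}. Since every $\gamma_\ell\ge1$, we have $\norm{\eta}_\infty\le\zeta\sigma_1(\Rk^+)\sqrt{d_o}<U_{\max}$, which gives \eqref{e:bound}.

(ii) The Schur part obeys $x^s_{t+1}=A_sx^s_t+(B_su^a_t+w^s_t)$. The bracket is bounded in $L^2$ and $\sum_k\norm{A_s^k}<\infty$, so $x^s_t$ is bounded in $L^2$ by the triangle inequality.

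For the orthogonal part, let $t=n\kappa$, $X_n\Let\norm{x^o_t}$ and $\cF_n\Let\sigma(w_s,\nu_s:s<t)$. Then
\[
x^o_{t+\kappa}=A_o^\kappa(x^o_t+\Delta_n),\qquad
\Delta_n\Let\sum_{\ell=0}^{\kappa-1}(A_o^{\ell+1})^\top(B_ou^a_{t+\ell}+w^o_{t+\ell}).
\]
Because $A_o$ is orthogonal,
\[
\abs{X_{n+1}-X_n}\le\norm{\Delta_n}\le Z_n\Let\sum_{\ell=0}^{\kappa-1}\bigl(K+\norm{w^o_{t+\ell}}\bigr).
\]
This is hypothesis (a) of Lemma \ref{l:drift} with $Z\Let Z_0$, and $\EE Z^3<\infty$ by Assumption \ref{a:noise}.

By \eqref{e:mean} and \eqref{e:delta}, $\EE_n\Delta_n=p\delta$; in particular $\norm{p\delta}\le\EE Z$. For each $j$, the quantity $p\delta^{(j)}(x^o_t)^{(j)}+p\zeta\abs{(x^o_t)^{(j)}}$ is nonpositive if \eqref{e:stab} applies to $j$, and is at most $(r+\epsilon)(\EE Z+p\zeta)$ otherwise. Summing over $j$ and using $\norm{\cdot}_1\ge\norm{\cdot}$ gives
\[
(\EE_nX_{n+1})^2\le\EE_n\norm{x^o_t+\Delta_n}^2\le X_n^2-2p\zeta X_n+c,
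\]
where $c\Let2d_o(r+\epsilon)(\EE Z+p\zeta)+\EE Z^2$. Put $a\Let p\zeta/2$ and $J_0\Let a+c/(2a)$. If $X_n\ge J_0$, the right side is at most $(X_n-a)^2$, so $\EE_nX_{n+1}\le X_n-a$. If $X_n<J_0$, then $\EE_nX_{n+1}\le J_0+\EE Z$. Hence (b) holds with $J\Let\max\{X_0,J_0+\EE Z\}$.

Lemma \ref{l:drift} now bounds $\EE X_n^2$ uniformly in $n$. The intermediate times are covered by $\norm{x^o_{n\kappa+\ell}}\le X_n+Z_n$ for $0\le\ell<\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:third}]
For $L>0$ and $s\ge0$ let $g(s)\Let\frac32\int_0^s\sqrt{\min\{\tau,L\}}\,d\tau$. This function is increasing and convex with $g(0)=0$, hence superadditive, and $g'(s)\le\frac32\sqrt s$. Put $X_t\Let\norm{x^o_t}$ and $z\Let A_ox^o_t+B_ou^a_t$. Since $\norm{z}^2\ge X_t^2-2KX_t$, the tangent line at $X_t^2$ gives $g(\norm{z}^2)\ge g(X_t^2)-3KX_t^2$. The noise $w_t^o$ is symmetric and independent of $z$, so convexity and the parallelogram law yield
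\begin{align*}
\EE g(X_{t+1}^2)&=\tfrac12\EE\bigl[g(\norm{z+w^o_t}^2)+g(\norm{z-w^o_t}^2)\bigr]\ge\EE g\bigl(\norm{z}^2+\norm{w^o_t}^2\bigr)\\
&\ge\EE g(X_t^2)+\EE g(\norm{w^o_0}^2)-3KM.
\end{align*}
The sequence $\EE g(X_t^2)$ is bounded by $\frac32\sqrt L\,M$, which forces $\EE g(\norm{w^o_0}^2)\le3KM$. Let $L\to\infty$ and use monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:counter}]
Here $A_o=\diag(1,-1)$ and $\Rk=\bigl[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\bigr]$. The assumptions hold, and the upper limit for $\zeta$ in \eqref{e:parameters} is $1$. Write $\eta=(\eta_0,\eta_1)$, and let $\lambda$ be the single free entry of $\Lambda$. With the identity in place of $\Gamma$,
\[
\delta=\bigl(\eta_0+\eta_1+\tfrac12\lambda,\ -\eta_0+\eta_1+\tfrac12\lambda\bigr).
\]
For $t=2n$ put $X_n\Let x_t^{(1)}$. Under \ref{tp2} its conditional mean increment is
\[
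b\Let\EE_n[u^a_t+u^a_{t+1}]=\tfrac12\eta_0+\tfrac34\eta_1+\tfrac14\lambda.
\]
With $\Theta=0$, the two points
\[
(\eta_0,\eta_1,\lambda)=\bigl(0,\tfrac34,-\tfrac74\bigr)\quad\text{and}\quad\bigl(-\tfrac18,\tfrac34,-\tfrac32\bigr)
\]
satisfy \eqref{e:bound} and give $\delta=(-\frac18,-\frac18)$ and $\delta=(-\frac18,\frac18)$, respectively. One of them is therefore feasible whenever $X_n>0$. Both have $b=\frac18$.

The stage cost at time $t$ involves the parameters only through the input penalty. The state costs at times $t+1$ and $t+2$ are the squares of $X_n-2u^a_t+\omega_1$ and $X_n+u^a_t-u^a_{t+1}+\omega_2$, where $\omega_1,\omega_2$ are fixed linear combinations of the noise. Up to a term independent of the parameters, the objective is thus $-2X_nb+\psi$. Here $\psi$ is a continuous function of the parameters alone, so $\abs{\psi}\le C$ on the polytope \eqref{e:bound} for some $C>0$. Comparison with the points above shows that every minimizer has $b\ge\frac18-C/X_n$ when $X_n>0$. Hence $b\ge\frac1{16}$ when $X_n>J\Let16C$.

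Start from $X_0=J+1$ and put $P_n\Let(X_n-J)_+$. Then
\[
\EE P_{n+1}\ge\EE P_n+\tfrac1{16}\PP(P_n>0),
\]
and in particular $\EE P_n\ge1$. Suppose that $\EE P_n^2\le M$ for all $n$. The Cauchy--Schwarz inequality gives $\PP(P_n>0)\ge1/M$, so $\EE P_n\to\infty$, a contradiction.
\end{proof}

\end{document}
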